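# Limits of the Bandwidth-Centric Formula: Exact Steady State on One-Port Trees with Several Masters

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how far the closed-form solution of master-slave tasking on trees can be extended. In the full-overlap, single-port model, Banino et al. showed that a linear program gives the optimal steady state for any number of masters, and that every subtree below a single master acts as one processor. We determine what happens when the subtree contains masters of its own. Its optimal throughput is a piecewise linear function of the rate at which it is fed. With $p$ nodes and $k\ge1$ masters, we prove that the worst-case number of breakpoints is $(\Theta(p/k))^k$. Next, we consider expressions built from arithmetic operations and comparisons, without reuse of intermediate values. Trees with at most $k$ masters all have exact throughput expressions of quasi-polynomial size if and only if $k$ is polylogarithmic in $p$. Finally, with binary weights and an unbounded number of masters, deciding whether a given throughput is attainable is P-complete on trees of maximum degree three. The last two results carry over to a single master, with cycles taking the place of masters.

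**Index Terms**—Scheduling, heterogeneous platforms, steady state, bandwidth-centric, parametric complexity, P-completeness.

## 1 INTRODUCTION

In this paper, we are concerned with distributing many identical, independent tasks over processors and links of different speeds. Tasks originate at nodes called masters. A node can compute, send and receive simultaneously, but it sends to one neighbor at a time and receives from one neighbor at a time. The goal is to maximize the number of tasks processed per time unit.

Banino, Beaumont, Carter, Ferrante, Legrand and Robert [1] solve this problem in two ways. A linear program handles every graph, and it accommodates several masters with almost no change. A *bandwidth-centric* formula handles trees with one master: each node serves its fastest links first, and each subtree is replaced by one equivalent processor. The second solution is the one that leads to autonomous protocols [14], because a child has only one number to report to its parent.

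It is natural to expect that the formula also survives the addition of masters. Without port constraints, the problem is a maximum flow problem, and a subtree is summarized by a constant number of values however many masters it contains. We show that port constraints change this completely. There are three main results:

- The first result measures what replaces the equivalent processor. The throughput of a subtree, as a function of the rate offered to it, has one breakpoint when the subtree has no master. With $p$ nodes and $k\ge1$ masters, the worst case is $(\Theta(p/k))^k$ breakpoints (Theorem 1). This is $\Theta(p^k)$ for every fixed $k$.

- The second result applies to all expressions for the exact throughput, whether or not they proceed bottom-up. Every platform with $k$ masters and $\mu$ independent cycles has an expression of size $p^{O(k+\mu+\log^2p)}$. For $2\le k\le p/8$, some trees with $k$ masters require size $2^{\Omega(\sqrt{k\log(p/k)})}$ (Theorem 2). This lower bound uses no complexity assumption.

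- The third result is that the threshold problem for the throughput, with binary weights, is P-complete on trees of maximum degree three with many masters. It is also P-complete with one master on graphs of treewidth two (Theorem 3).

These bounds concern exact values. They limit summaries, closed forms and parallel algorithms, while the problem remains solvable in polynomial time. For summaries with additive error $\varepsilon$, we show that the worst case is $\Theta(\varepsilon^{-1/2})$ linear pieces on the unit interval.

Section 2 recalls the model and defines the response of a subtree. Section 3 builds trees with complicated responses, and Section 4 proves the matching upper bound. Section 5 contains the complexity results. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2 PLATFORMS AND THEIR RESPONSES

### 2.1 Architectural Model

We use the base model of [1]. A platform is a connected undirected graph in which some nodes are masters. Node $v$ needs time $w_v\in(0,+\infty]$ to process a task, and we call $1/w_v$ its *speed*. A *relay* is a non-master node of speed zero. Sending a task over the link $uv$, in either direction, takes time $c_{uv}>0$, the *cost* of the link. Speeds and costs are rational. We write $z^+=\max(z,0)$ and $z^-=(-z)^+$.

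### 2.2 Steady State Operation

In a steady state, node $v$ processes $a_v\in[0,1/w_v]$ tasks per time unit, and $f_{uv}\ge0$ tasks per time unit go from $u$ to $v$. The send port and the receive port of each node $v$ impose
$$\sum_u c_{uv}f_{vu}\le1,\qquad \sum_u c_{uv}f_{uv}\le1 .$$
Masters receive nothing. Every other node satisfies $\sum_u f_{uv}=a_v+\sum_u f_{vu}$. The optimal throughput $n_{\rm task}(G)$ is the maximum of $\sum_v a_v$.

Opposite flows on a link can be cancelled, so we assume that each link is used in one direction. The link bandwidth constraint of [1] then holds automatically. After cycles are removed, a steady state decomposes into weighted paths along which tasks travel. Deleting any fraction of a path preserves feasibility.

### 2.3 The Response of a Branch

A *branch* is a rooted tree, possibly without masters, with one more link, the *entry*, that joins the root to the outside. The outside can supply or absorb tasks, and the entry uses the ports of the root like any other link. In a steady state of a branch, $A$ denotes the throughput and $\xi$ the *import*, that is, the signed flow coming in through the entry.

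**Definition 1.** The *response* of a branch is the function
$$F(x)=\max\ \big[A-(\xi-x)^+\big],\qquad x\in\mathbb R,\tag{1}$$
where the maximum is over all steady states of the branch.

For $x>0$, this is the best throughput when at most $x$ tasks per time unit are offered. Indeed, deleting exported paths, or imported paths in excess of $x$, does not change the bracket in (1). Given a branch $T$, let $T[x]$ be the platform in which the outside is replaced by a relay, joined to a new master of speed zero by a link of cost $1/x$. Then
$$F(x)=n_{\rm task}(T[x]).\tag{2}$$
For $x<0$, the branch is asked to export tasks and loses one unit for each task that it fails to deliver.

The feasible pairs $(\xi,A)$ form a bounded convex polygon. Hence $F$ is concave and piecewise linear, with slopes decreasing from $1$ to $0$. A *breakpoint* is a point where the slope changes.

In a branch without masters, $A=\xi$ ranges over an interval $[0,\rho]$, so $F(x)=\min(x,\rho)$. The number $\rho$ is the speed of the equivalent processor of [1].

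Let $N(p,k)$ be the largest number of breakpoints of the response of a branch with at most $p$ nodes and at most $k$ masters.

**Theorem 1.** *For $1\le k\le p$, and with $C=4096\,e$,*
$$\Big(\frac{p}{6k}\Big)^k\le N(p,k)\le\Big(\frac{Cp}{k}\Big)^k .$$

The lower bound is proved in Section 3.4 and the upper bound in Section 4.2. We have not optimized the constants.

## 3 LOWER BOUNDS FOR TREE-SHAPED PLATFORMS

A branch has a *face of slope $s\in(0,1)$* over a nondegenerate interval $J$ if there is a constant $d$ such that:

- every steady state satisfies $A\le d+s\xi$;
- for every $\xi\in J$, some steady state with import $\xi$ attains equality.

In that case $F(x)=d+sx$ on $J$, because $s\xi-(\xi-x)^+\le sx$.

### 3.1 Star Graph

Our first component is a star in which an imported task is worth a prescribed fraction of a task. Fix $\theta>0$ and $1>\sigma_1>\dots>\sigma_m>0$, and let $\ell=2\theta/m$. The *tooth* with these parameters has a master $M$ of speed zero at its center, and the following leaves:

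- the root $W$, of speed $2\theta$, joined to $M$ at cost $1/(2\theta)$;
- for $1\le j\le m$, a node $Z_j$ of speed $\sigma_j\ell$, joined to $M$ at cost $1/(2\theta\sigma_j)$.

The entry may have any cost up to $1/(2\theta)$. Let $g$ be the continuous concave function on $(-\infty,2\theta]$ with $g(u)=u$ for $u\le0$ and with slope $\sigma_j$ on $[(j-1)\ell,j\ell]$.

**Lemma 1.** *Every steady state of the tooth has $\xi\le2\theta$ and $A\le2\theta+g(\xi)$. Equality $A=2\theta+g(\xi)$ is attained for each $\xi\in[0,2\theta]$. In particular, the tooth has a face of slope $\sigma_j$ over $[(j-1)\ell,j\ell]$.*

The master can keep $W$ busy on its own. Imported tasks only free some of its time, which it then spends on slower links.

**Proof.** Let $M$ send at rate $f$ to $W$ and at rate $z_j$ to $Z_j$. Put $\tau=2\theta-f\le2\theta$. The send port of $M$ gives $\sum_j z_j/\sigma_j\le\tau$. Hence $\tau\ge0$ and, since $z_j/\sigma_j\le\ell$, also $\sum_jz_j\le g(\tau)$. The speed of $W$ gives $\xi+f\le2\theta$, that is, $\xi\le\tau$. As $g(\tau)-\tau$ is nonincreasing,
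$$A\le 2\theta+\xi-\tau+g(\tau)\le2\theta+\xi-\xi^++g(\xi^+)=2\theta+g(\xi).$$

For $\xi\in[0,2\theta]$, take $f=2\theta-\xi$, and let $M$ spend its remaining time serving $Z_1,Z_2,\dots$ in this order. The receive port of $W$ has load at most $(\xi+f)/(2\theta)=1$, and equality holds. ∎

### 3.2 Combs

Let $\theta_1,\dots,\theta_n\in(0,1/2]$. The *comb* with these parameters consists of a path of relays $V_1,\dots,V_n$ and $n$ teeth:

- the entry is at $V_1$ and has cost $1$;
- the link $V_iV_{i+1}$ has cost $1/\theta_i$;
- the $i$th tooth has $m=1$, $\theta=\theta_i$ and $\sigma_1=1-\theta_i$, and it hangs from $V_i$ by a link of cost $1/(2\theta_i)$.

The comb has $4n$ nodes, $n$ masters and maximum degree at most three. Define
$$S=2\sum_i\theta_i,\qquad \varphi(x)=x-\tfrac12(x^+)^2,\qquad R_\theta(x)=\min(x,2\theta-x)=\theta-|x-\theta|.$$
The map $R_\theta$ folds the real line at $\theta$.

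**Proposition 1.** *For $x\in[0,1]$, the response of the comb satisfies $F(x)\le S+\varphi(x)$. Equality holds if and only if $R_{\theta_n}\circ\dots\circ R_{\theta_1}(x)=0$.*

Informally, $V_i$ forwards everything along the path until its send port is full. Beyond that point, it can accept one more task only by forwarding one task fewer and sending two to its tooth.

**Proof.** Consider any steady state. Let $x_i$ be the signed flow entering $V_i$ along the path, with $x_1=\xi\le1$, and set $x_{n+1}=0$. The $i$th tooth imports $u_i=x_i-x_{i+1}$. The send port of $V_i$ gives
$$u_i^++2x_{i+1}^+\le2\theta_i.\tag{3}$$
Let $g_i(u)=u-\theta_iu^+$ be the function of Lemma 1 for this tooth. We claim that
$$g_i(u_i)\le\varphi(x_i)-\varphi(x_{i+1}),\tag{4}$$
and that, if $x_i\ge0$, equality forces $x_{i+1}=R_{\theta_i}(x_i)\ge0$. Inequality (4) is equivalent to
$$(x_i^+-x_{i+1}^+)(x_i^++x_{i+1}^+)\le2\theta_iu_i^+ .$$

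- If $u_i\le0$, the left side is nonpositive. Equality with $x_i\ge0$ forces $x_{i+1}=x_i$. By (3), this value is at most $\theta_i$, so it equals $R_{\theta_i}(x_i)$.
- If $u_i>0$, the first factor lies in $[0,u_i]$. The second is at most $u_i+2x_{i+1}^+\le2\theta_i$. Equality with $x_i\ge0$ forces $x_{i+1}\ge0$ and $x_{i+1}=2\theta_i-x_i<x_i$, which is again $R_{\theta_i}(x_i)$.

This proves the claim. Summing (4) and using Lemma 1, we get $A\le S+\varphi(\xi)$. Moreover, for $x\in[0,1]$ and $\xi\le1$, we have $\varphi(\xi)-(\xi-x)^+\le\varphi(x)$, with equality only at $\xi=x$. Thus $F(x)\le S+\varphi(x)$. If equality holds, then every optimal steady state has $x_1=x$ and makes all the inequalities (4) tight. By the claim, the successive folds take $x$ to $x_{n+1}=0$.

Conversely, suppose that the sequence $x_1=x$, $x_{i+1}=R_{\theta_i}(x_i)$ ends at zero. It is nonincreasing, hence nonnegative. Use it as the flow along the path. Then $u_i\ge0$ and $u_i+2x_{i+1}=x_i+x_{i+1}\le2\theta_i$. So the ports of the $V_i$ are respected, and each tooth can attain the bound of Lemma 1. For each $i$, either $u_i=0$ or $x_i+x_{i+1}=2\theta_i$, so (4) is tight. ∎

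**Corollary 1.** *If $\theta_i=2^{-i}$, then $F$ meets $S+\varphi$ in $[0,1]$ exactly at the multiples of $2^{1-n}$. It has at least $2^{n-1}$ linear pieces there.*

**Proof.** The $i$th fold maps $[0,2^{1-i}]$ onto $[0,2^{-i}]$. It does not change whether a number is a multiple of $2^{1-n}$, and the only such multiple in $[0,2^{-n}]$ is zero. This proves the first assertion. A line through a point of a strictly concave curve cannot stay below the curve on both sides of that point. So every interior contact point is a breakpoint. ∎

### 3.3 Example

Take $n=2$, $\theta_1=1/2$ and $\theta_2=1/4$. Node $V_1$ has a fast link, of cost 1, to its tooth and a slow link, of cost 2, to $V_2$.

- For $x=1/2$, the optimal throughput is $15/8$. It requires $V_1$ to send every task over the slow link.
- For $x=1$, the optimal throughput is $2$. It requires $V_1$ to send every task over the fast link.

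Thus, already with three masters (counting the one that feeds the comb), a larger supply can turn a saturated link into an idle one.

### 3.4 Trees with a Given Number of Masters

In a comb, each master accounts for one fold. To reach the bound of Theorem 1, each master must account for about $p/k$ folds. We achieve this by giving the folding node some slaves on slow links. As the supply grows, these slaves are abandoned one at a time. Each abandonment frees the port and restarts the fold.

**Proposition 2.** *Let $m,k\ge1$, and let $I\subseteq(0,1)$ be a nonempty open interval. There are a number $L>0$ and a branch with $k$ masters and at most $(2m+2)k$ nodes with the following property. For every entry cost up to $1/L$, the branch has $m^k$ faces with distinct slopes in $I$, over subintervals of $[0,L]$.*

**Proof.** We use induction on $k$. For $k=1$, take a tooth with $\theta=1/2$ and all $\sigma_j\in I$, and let $L=1$.

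*Choice of parameters.* Let $k\ge2$. Pick a rational $s_0\in I$. Pick rationals $s_0>\sigma_1>\dots>\sigma_m>0$ so close to $s_0$ that $2\sigma_j-s_0\in I$ for all $j$. Define
$$\kappa_j(s)=2+\frac{1-s}{s-\sigma_j}.$$
Since $\kappa_1(s_0)>\dots>\kappa_m(s_0)>2$, there are rationals $\gamma_1,\dots,\gamma_{m-1}$ such that
$$\kappa_1(s)>\gamma_1>\kappa_2(s)>\dots>\gamma_{m-1}>\kappa_m(s)>2\tag{5}$$
holds at $s=s_0$. Choose an open interval $I'\subseteq(\sigma_1,1)$ around $s_0$, so short that (5) holds throughout $I'$ and the intervals $2\sigma_j-I'$ are disjoint subsets of $I$. Let $T'$ and $L'$ be given by the induction hypothesis for $k-1$ and $I'$. Put $\theta=mL'$ and $L=2\theta$.

*Construction.* The new root is a relay $V$ with the following children:

- the branch $T'$, attached at cost $1/\theta\le1/L'$;
- the tooth with parameters $\theta,\sigma_1,\dots,\sigma_m$, attached at cost $1/(2\theta)$, for which $\ell=2L'$;
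- for $1\le i<m$, a leaf $Y_i$ of speed $2L'/\gamma_i$, attached at cost $\gamma_i/(2\theta)$.

We have added one master and $2m+2$ nodes. Let $y$, $u$ and $v_i$ be the signed flows from $V$ to $T'$, to the tooth and to $Y_i$. Every steady state satisfies
$$\xi=u+y+\sum_iv_i,\qquad u+2y+\sum_i\gamma_iv_i\le2\theta,\qquad 0\le\gamma_iv_i\le2L'.\tag{6}$$

*The faces.* Take one of the $m^{k-1}$ faces of $T'$, say of slope $s$ over $J\subseteq[0,L']$, and take $j\in\{1,\dots,m\}$. Put $\lambda=s-\sigma_j>0$ and $\pi=2\sigma_j-s$. Then
$$\sigma_j=\pi+\lambda,\qquad s=\pi+2\lambda,\qquad 1=\pi+\lambda\kappa_j(s).$$
Add the inequality of this face to that of the $j$th face of the tooth. For a constant $d$, every steady state satisfies
$$A\le d+sy+\sigma_ju+\sum_iv_i=d+\pi\xi+\lambda\Big(u+2y+\sum_i\gamma_iv_i\Big)+\lambda\sum_i\big(\kappa_j(s)-\gamma_i\big)v_i .$$
By (5), the difference $\kappa_j(s)-\gamma_i$ is positive for $i\ge j$ and negative for $i<j$. With (6), this yields $A\le d'+\pi\xi$ for a constant $d'$. Equality holds if both face inequalities are tight, the port inequality in (6) is tight, the leaves $Y_i$ with $i\ge j$ work at full speed, and the other leaves $Y_i$ are idle.

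These conditions can be met for every $y\in J$. The port equation prescribes
$$u=2mL'-2(m-j)L'-2y=2jL'-2y\in[(j-1)\ell,\,j\ell],$$
which lies in the $j$th face of the tooth. All the flows out of $V$ are nonnegative, so (6) gives $0\le\xi\le2\theta=L$, and the receive port of $V$ is respected. Finally, $\xi$ equals a constant minus $y$, so it sweeps a nondegenerate interval.

We have thus obtained a face of slope $2\sigma_j-s$ for each pair $(j,s)$. By the choice of $I'$, these $m^k$ slopes are distinct and belong to $I$. ∎

**Proof of the lower bound in Theorem 1.** If $p<6k$, the bound is less than one, and every response has a breakpoint. Otherwise, apply Proposition 2 with $m=\lfloor p/(2k)\rfloor-1\ge p/(6k)$. The response has the slopes $0$ and $1$ and at least $m^k$ others. ∎

## 4 THE MATCHING UPPER BOUND

A bound that loses a constant factor at every node would be exponential in the depth of the tree. We show that the number of breakpoints grows only additively, except where two subtrees containing masters meet.

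### 4.1 A Single Node

Consider a branch with root $v$, entry cost $c_0$ and response $F$. Suppose that $r$ of the subtrees of $v$ contain masters. View them as branches, with entry costs $c_1,\dots,c_r$ and responses $F_1,\dots,F_r$. The other $m$ subtrees have entry costs $c'_j$ and equivalent speeds $\rho_j$.

If $v$ can spend a fraction $\tau\in[0,1]$ of its time serving these $m$ subtrees, then they and $v$ together can process any rate up to
$$\psi(\tau)=\frac1{w_v}+\max\Big\{\sum_jz_j:\ 0\le z_j\le\rho_j,\ \sum_jc'_jz_j\le\tau\Big\}.$$
This is the star problem of [1], solved by serving the links in order of increasing cost. Thus $\psi$ is concave and nondecreasing, with at most $m+1$ linear pieces.

A *plan* at $v$ consists of the import $\xi$, signed flows $y_1,\dots,y_r$ into the subtrees with masters, and a rate $b$ processed by the rest of the branch. It must satisfy
$$\tau:=1-c_0\xi^--\sum_ic_iy_i^+\ge0,\qquad c_0\xi^++\sum_ic_iy_i^-\le1,\qquad 0\le b\le\psi(\tau).\tag{7}$$
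If $v$ is a master, we also require $\xi\le0$ and $y_i\ge0$. Otherwise, we require $b=\xi-\sum_iy_i$.

**Lemma 2.** *$F(x)$ is the maximum of $b+\sum_iF_i(y_i)-(\xi-x)^+$ over all plans.*

**Proof.** A steady state induces a plan, and its $i$th subtree processes at most $F_i(y_i)$. So $F(x)$ is at most the stated maximum.

Conversely, take a plan. In the $i$th subtree, take a steady state attaining $F_i(y_i)$, with import $\xi_i$. Glue these together by placing, in the middle of link $i$, an artificial source of rate $(\xi_i-y_i)^+$ and an artificial sink of rate $(\xi_i-y_i)^-$. Decompose the resulting flow into paths. Delete those that start at an artificial source or end at an artificial sink. No port load increases, so what remains is a steady state of the branch.

Deleting a path that starts at an artificial source lowers $A-(\xi-x)^+$ by at most the weight of the path. Deleting any other path that ends at an artificial sink does not lower it. The total loss is at most $\sum_i(\xi_i-y_i)^+$, and this amount has already been subtracted in the values $F_i(y_i)$. ∎

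**Lemma 3.** *For each breakpoint $x^*$ of $F$, there is $\pi\in(0,1)$ such that every plan maximizing $b+\sum_iF_i(y_i)-\pi\xi$ has $\xi=x^*$.*

**Proof.** Choose $\pi$ strictly between the two slopes at $x^*$, so that $x^*$ is the only maximizer of $F(x)-\pi x$. We have $-(\xi-x)^+-\pi x\le-\pi\xi$, with equality at $x=\xi$. By Lemma 2, the import of a maximizing plan therefore maximizes $F(x)-\pi x$. ∎

**Proposition 3.** *Let $K$ and $K_i$ be the numbers of breakpoints of $F$ and $F_i$. If $v$ is a master, then*
$$K\le m+2+\sum_{i=1}^r(K_i+1).\tag{8}$$
*If $v$ is not a master and $r\ge1$, then*
$$K\le\prod_{i=1}^rK_i+4^{r+3}(m+1)\sum_{J\subsetneq\{1,\dots,r\}}\ \prod_{i\in J}K_i.\tag{9}$$

Two features of (9) matter. The full product has coefficient one, so the bound is additive for $r=1$. Also, $m$ never multiplies the full product, and this is what limits the exponent in Theorem 1 to $k$.

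**Proof.** Suppose that $v$ is a master. For fixed $\xi\in[-1/c_0,0]$, a best plan distributes the port time $1+c_0\xi$ among the linear pieces of $\psi,F_1,\dots,F_r$, in order of decreasing gain per unit of time. Its value is a piecewise linear function of $\xi$ with at most $m+1+\sum_i(K_i+1)$ pieces. By Lemma 3, every breakpoint of $F$ is an endpoint of one of these pieces. This proves (8).

Suppose now that $v$ is not a master, so that plans are points $(\xi,y)\in\mathbb R^{r+1}$. Write the constraint $b\le\psi(\tau)$ as one inequality for each linear piece of $\psi$. Cut the set of plans by the coordinate hyperplanes, and by the hyperplanes on which some $y_i$ is a breakpoint of $F_i$. Each cell is a polytope on which the objective of Lemma 3 is affine. Hence every breakpoint of $F$ is the coordinate $\xi$ of a vertex of a cell, and this vertex maximizes the objective for some $\pi\in(0,1)$.

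For such a vertex, let $J$ be the set of indices $i$ for which $y_i$ is a breakpoint of $F_i$. Given $J$, these coordinates can be chosen in $\prod_{i\in J}K_i$ ways.

If $J=\{1,\dots,r\}$, then $y$ determines $\xi$. Indeed, the objective is $(1-\pi)\xi$ plus a function of $y$, so $\xi$ is the largest value for which $(\xi,y)$ is a plan. This gives the first term of (9).

Otherwise, we use the fact that a vertex is the unique solution of its tight constraints. Once the $y_i$ with $i\in J$ are fixed, the vertex is determined by the following data:

- the orthant of its cell, with $2^{r+1}$ choices;
- the tight constraints among the $r+1$ sign constraints, $\tau\ge0$, the receive port constraint and $b\ge0$, with $2^{r+4}$ choices;
- the tight pieces of $\psi$, which are none, one, or two consecutive ones, with at most $2(m+1)$ choices.

The product of these numbers is $4^{r+3}(m+1)$. ∎

### 4.2 Arbitrary Trees

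**Proof of the upper bound in Theorem 1.** Put $t=p/k\ge1$. We show by induction that a branch with $q$ nodes and $j\ge1$ masters has at most
$$B(q,j)=\tfrac18(4096\,t)^j e^{q/t}$$
breakpoints. This suffices, because $B$ is increasing in both arguments and $B(p,k)\le(Cp/k)^k$.

Let the subtrees with masters have $q_i$ nodes and $j_i$ masters, and put $B_i=B(q_i,j_i)$. Note that $B_i\ge512\,t$ and $q\ge m+1+\sum_iq_i$.

If the root is not a master, then $r\ge1$ and $j=\sum_ij_i$. Each product over a proper subset in (9) is at most $\prod_iB_i/(512\,t)$. Therefore
$$K\le\Big(1+8^{r-1}\frac{m+1}{t}\Big)\prod_iB_i\le8^{r-1}e^{(m+1)/t}\prod_iB_i\le B(q,j).$$

If the root is a master, then $j=1+\sum_ij_i$. Put $X=\prod_i(8B_i)\ge1$. Every factor is at least $2$ and at least $K_i+1$, so $\sum_i(K_i+1)\le X$. By (8),
$$K\le3(m+1)X\le3t\,e^{(m+1)/t}X\le B(q,j).\qquad∎$$

## 5 COMPLEXITY RESULTS

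### 5.1 Trading Masters for Cycles

The number of independent cycles of a platform is $\mu=|E|-|V|+1$. Let $G$ have masters $M_1,\dots,M_k$ and total speed $U>0$. Form $G^\circ$ by adding a path $H_1,\dots,H_k$ of nodes of speed zero, together with the links $H_iM_i$. All new links have cost $1/U$, and $H_1$ is the only master of $G^\circ$. This adds $k$ nodes and $k-1$ independent cycles.

**Lemma 4.** $n_{\rm task}(G^\circ)=n_{\rm task}(G)$.

**Proof.** In a steady state of $G$, the masters provide at most $U$ tasks per time unit, and their receive ports are idle. The new links can therefore deliver these tasks from $H_1$.

Conversely, decompose a steady state of $G^\circ$ into paths. Every path meets some $M_i$. Keeping only the part of each path after its last such visit gives a steady state of $G$ with the same throughput. ∎

### 5.2 Closed Forms

An *expression* is a tree whose leaves are variables or real constants. Its gates are $+,-,\times,\div,\min,\max$ and the test "if $a\ge0$ then $b$ else $c$". Division by zero returns zero. The *size* of an expression is its number of leaves.

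A *topology* is a platform graph with its masters marked and its weights unspecified. A *closed form* for a topology is an expression in the costs and speeds that equals $n_{\rm task}$ for all their values.

**Theorem 2.**

1. *Every topology with $p\ge2$ nodes, $k$ masters and $\mu$ independent cycles has a closed form of size $p^{O(k+\mu+\log^2p)}$.*
2. *For $k\ge2$ and $p\ge8k$, there is a tree with at most $p$ nodes and $k$ masters whose closed forms all have size $2^{\Omega(\sqrt{k\log(p/k)})}$. The same bound holds for a topology with at most $p$ nodes, one master and $k-1$ independent cycles.*

Consequently, the trees with at most $p$ nodes and at most $k(p)\le p$ masters all have closed forms of size $2^{(\log p)^{O(1)}}$ if and only if $k(p)=(\log p)^{O(1)}$. With one master, the same threshold applies to the number of independent cycles.

#### 5.2.1 Building a Closed Form

**Proof of Theorem 2, part 1.** A circuit of depth $D$ over our gates unfolds into an expression of size at most $3^D$. So it is enough to give a circuit of depth $O((k+\mu)\log p+\log^3p)$. A sum, minimum, maximum or conjunction of $n$ terms takes depth $O(\log n)$.

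*Chains.* A *chain* is a path of non-master nodes with one further link at each end, such that all its other neighbors are roots of branches without masters. Suppose that the equivalent speeds of these branches are known. Let $x$ be the signed flow entering the chain at one end and $y$ the signed flow leaving it at the other. The chain and its branches then process $x-y$ tasks per time unit. The feasible pairs $(x,y)$ form a bounded convex polygon containing the origin. We compute a list of points whose convex hull is this polygon.

For a single node, the polygon is given by (7) with $r=1$ and $b=x-y$. By linear programming duality,
$$\psi(\tau)=\frac1{w_v}+\min_{\lambda\in\{0,1/c'_1,\dots,1/c'_m\}}\Big[\lambda\tau+\sum_j\rho_j(1-\lambda c'_j)^+\Big].\tag{10}$$
After expanding the positive and negative parts of the flows, we obtain $O(m+1)$ linear inequalities in $(x,y)$. We list the intersection of each pair of boundary lines, replacing it by the origin if it is undefined or infeasible.

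Now join two consecutive chains, with polygons in $(x,y)$ and $(y,z)$ given by lists of lengths $n_1$ and $n_2$. Let $Y$ be the intersection of their ranges of $y$. Clamp the $y$-coordinate of each listed point to $Y$, and call the results *levels*. At each level, compute the two extreme feasible values of $x$ and the two extreme feasible values of $z$. Each is a minimum or maximum of interpolations between pairs of listed points. Then list the four resulting corners $(x,z)$.

The endpoints of $Y$ are levels, and the extreme values are affine in $y$ between consecutive levels. Hence these $4(n_1+n_2)$ points generate the joined polygon. This step has depth $O(\log(n_1+n_2))$. Joining along a balanced binary tree handles a whole chain in depth $O(\log^2p)$, with lists of length $p^{O(1)}$.

*Branches without masters.* Starting at the root, always descend into a largest subtree. The resulting path is a chain, with the constraint $y=0$ in place of its last link. Its side branches have at most half as many nodes as the whole branch, and we treat them recursively, in parallel. The equivalent speed is the largest $x$ in the list of the chain. The total depth is $O(\log^3p)$.

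*The whole platform.* Repeatedly remove leaves that are not masters. The removed nodes form branches without masters, attached to a remaining *core*. Call a node of the core *special* if it is a master or has degree at least three in the core. All leaves of the core are masters, and $\sum_v(\deg v-2)=2\mu-2$ in the core. So the number and the total degree of the special nodes are $O(k+\mu)$. The other nodes of the core form chains.

What remains is a linear program in $d=O(k+\mu)$ variables. They are the two directed flows on each core link at a special node, and the rate $b$ at each special node. The constraints are those of Section 2.2 and (10) at the special nodes, together with one polygon for each chain. A polygon is described by its bounding box and by those half-planes through two listed points that contain the whole list. Candidate half-planes that fail this test are replaced by $0\le0$. In total, there are $p^{O(1)}$ inequalities.

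The feasible region is bounded and contains the origin. We try all sets of $d$ inequalities in parallel, solve each by Cramer's rule, test feasibility and take the best value. This has depth $O(d\log p)$. ∎

#### 5.2.2 No Small Closed Form

**Lemma 5.** *For an expression of size $s$ in one variable, the real line can be cut at $2^{O(\log^2s)}$ points so that the expression is a rational function on each resulting open interval.*

**Proof.** The degree of a rational function is the larger of the degrees of its numerator and denominator. It is subadditive under the four arithmetic operations. Let $Q(s)$ be the number of cuts needed, in the worst case over expressions of size at most $s$, to obtain rational functions whose degree is at most the size of the expression. Then $Q(1)=0$.

Follow the path from the output that always enters a largest subexpression. The gates of this path have fewer than $s$ side inputs, each of size at most $s/2$. Make all the cuts for these side inputs, and fix one resulting interval.

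Going up the path, we keep a list of candidate rational functions, starting with the leaf. At an arithmetic gate, we apply the operation to each candidate, where division by the zero function gives zero. At any other gate, we add the side inputs to the list. At a gate whose subexpression has size $s'$, the list has at most $s'$ members, each of degree at most $s'$.

Consider all candidates, all side inputs, and the differences between each candidate and the side inputs of the next gate. These are $O(s^2)$ functions. Cut at the $O(s^3)$ zeros and poles of those that are not identically zero. On each new interval, induction along the path shows that every gate equals one fixed candidate. Hence $Q(s)+1\le O(s^4)\,(Q(\lfloor s/2\rfloor)+1)$, which gives the result. ∎

**Proof of Theorem 2, part 2.** Let $m=\lfloor p/(4k)\rfloor\ge2$, and let $T$ be the branch of Proposition 2 with $k-1$ masters. The tree $T[x]$ has $k$ masters. The platform $T[x]^\circ$ has one master and $k-1$ independent cycles. Both have at most $(2m+3)k\le p$ nodes.

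Take a closed form of size $s$ for either topology, and substitute the weights. Only one cost, namely $1/x$, depends on $x$. By (2) and Lemma 4, we obtain an expression in $x$ of size at most $2s$ that equals $F(x)$ for every positive rational $x$.

The function $F$ has at least $m^{k-1}$ positive breakpoints. Each must be one of the cuts of Lemma 5, because a rational function cannot agree with two different affine functions at infinitely many points each. Thus $\log^2s=\Omega((k-1)\log m)=\Omega(k\log(p/k))$. ∎

### 5.3 P-Completeness

**Definition 2 (THROUGHPUT).** Given a platform $G$ and a rational number $\alpha$, with all numbers written in binary, is $n_{\rm task}(G)\ge\alpha$?

**Theorem 3.** *THROUGHPUT is P-complete under logarithmic-space reductions on each of the following classes:*

1. *trees of maximum degree three, with any number of masters;*
2. *graphs of maximum degree three and treewidth two, with one master.*

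By Proposition 1, a comb evaluates a sequence of folds. It remains to show that folds can evaluate a Boolean circuit. As in the iterated mod problem [13], we store the wires of the circuit in the digits of one number.

**Proof.** Membership in P follows from the linear program of [1]. For hardness, we use the value problem for topologically ordered NOR circuits, which is P-complete [10]. The gates are numbered $1,\dots,q$. Each is the NOR of at most two distinct earlier gates, and a gate without inputs has value 1. The question is whether gate $q$ has value 1.

Add a dummy gate $q+1$ that reads only gate $q$. Put $h_j=8^{q+1-j}$, and let $\Delta_j$ be the sum of $h_l$ over the gates $l$ that read gate $j$. The *state before gate $j$* is $\sum_{l\ge j}\nu_lh_l$, where $\nu_l$ counts the true inputs of gate $l$ among the gates before $j$. The state before gate 1 is zero. The state before gate $q+1$ is the value of the circuit.

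Fix $j\le q$, and write $h=h_j$ and $\Delta=\Delta_j$. The state before gate $j$ has the form $\nu h+z$, where $\nu\in\{0,1,2\}$, $z\ge0$ and $z+\Delta\le2\sum_{l>j}h_l<2h/7$. Apply the map $t\mapsto|t-a|$ five times, with the values of $a$ shown below.

| $a$ | $\nu=0$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|
| (start) | $z$ | $h+z$ | $2h+z$ |
| $2h$ | $2h-z$ | $h-z$ | $z$ |
| $h/2$ | $3h/2-z$ | $h/2-z$ | $h/2-z$ |
| $h/2$ | $h-z$ | $z$ | $z$ |
| $(h+\Delta)/2$ | $(h-\Delta)/2-z$ | $(h+\Delta)/2-z$ | $(h+\Delta)/2-z$ |
| $(h+\Delta)/2$ | $z+\Delta$ | $z$ | $z$ |

The last row is the state before gate $j+1$. Concatenating these steps, we obtain positive numbers $a_1,\dots,a_{n-1}$, with $n=5q+1$, such that the recursion $t_1=0$, $t_{i+1}=|t_i-a_i|$ ends with $t_n$ equal to the value of the circuit.

Set $\theta_n=1$, $\theta_i=\theta_{i+1}+a_i$, $x_1=\theta_1$ and $x_{i+1}=R_{\theta_i}(x_i)$. By induction, $|x_i-\theta_i|=t_i$ and $x_{i+1}=\theta_i-t_i$. So $x_{n+1}=0$ if and only if the circuit has value 1. This equivalence is preserved when we divide $x_1$ and all the $\theta_i$ by a power of two, chosen so that $\theta_1\le1/2$.

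Let $T$ be the comb with these parameters. By (2) and Proposition 1, the circuit has value 1 if and only if
$$n_{\rm task}(T[x_1])\ge S+\varphi(x_1).$$
All the numbers have $O(q)$ bits. Each is obtained by iterated additions and a constant number of products, so the reduction runs in logarithmic space. This proves part 1.

For part 2, use $T[x_1]^\circ$, with the masters listed in their order along the comb. This graph is a subdivided ladder with pendant leaves. It has maximum degree three and treewidth two, and Lemma 4 applies. ∎

### 5.4 Approximate Responses

If an error is allowed, a summary need not grow with the tree. Very small combs already have the worst possible dependence on the error.

**Proposition 4.** *Let $0<\varepsilon\le1/2$. Every response can be approximated on $[0,1]$, within additive error $\varepsilon$, by a function with $O(\varepsilon^{-1/2})$ linear pieces. Some comb with $O(\log(1/\varepsilon))$ nodes requires $\Omega(\varepsilon^{-1/2})$ pieces.*

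**Proof.** The upper bound is the standard one for concave functions. Cut $[0,1]$ at the multiples of $\sqrt\varepsilon$, and wherever the slope passes a multiple of $\sqrt\varepsilon$. On each resulting interval, the chord has error at most $\varepsilon$.

For the lower bound, take the comb of Corollary 1, with the least $n$ for which $\delta=2^{1-n}$ satisfies $\delta^2/8\le\varepsilon$. By concavity, $F$ lies between $S+\varphi$ and its chords over intervals of length $\delta$. So $F$ is within $\varepsilon$ of $S+\varphi$. If an affine function is within $2\varepsilon$ of $S+\varphi$ on an interval of length $l$, then the second difference at the endpoints and midpoint gives $l^2/4\le8\varepsilon$. Hence every piece has length at most $\sqrt{32\varepsilon}$. ∎

## 6 RELATED PROBLEMS

Earlier work falls into four groups.

**Steady state on heterogeneous platforms.** The bandwidth-centric principle is due to Beaumont et al. [2] and Banino et al. [1], which is the closest work to ours. Autonomous protocols based on it are studied in [14], and several applications sharing the root of a tree in [3]. Dutot [7] proved that minimizing the makespan on trees is NP-hard, which concerns finite schedules rather than the steady state. The same port constraints describe full-duplex 1-2-1 wireless networks [8]. We know of no earlier bounds on responses, closed forms or parallel complexity for trees with several masters.

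**Flows and parametric programs.** Exponentially many breakpoints are known for parametric linear programs [16] and parametric network problems [5], and maximum flow is P-complete on general graphs [9]. These results do not explain ours. Ordinary flow networks of bounded treewidth have constant-size summaries and fast parallel algorithms [11], and a maximum flow has at most one breakpoint as a function of one capacity. On the sequential side, linear programs of bounded treewidth can be solved to high accuracy in nearly linear time [6]. This is consistent with Theorem 3.

**Folding constructions.** Repeated reflections were used by Ben-Tal and Nemirovski [4], and more generally by Kaibel and Pashkovich [12], to describe polygons with many edges by small linear programs. The connection between iterated folds and the parabola appears in Yarotsky's work on neural networks [18]. Proposition 1 uses both ideas. Its new content is that one send port and one master force a fold, in a tree with a single type of task and the plain throughput objective.

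**Algebraic complexity.** Deriving lower bounds on parallel computation from the number of breakpoints is the method of Mulmuley [15]. Lemma 5 is an elementary one-variable argument in that spirit. The balanced composition of polygons in Section 5.2.1 follows the approach of Nelson [17] to systems with two variables per inequality.

## 7 CONCLUSION

We have determined how the bandwidth-centric reduction degrades when masters are added to a tree. The single number that describes a subtree becomes a function with $(\Theta(p/k))^k$ breakpoints in the worst case. Closed forms of quasi-polynomial size persist exactly as long as the number of masters is polylogarithmic. With no bound on that number, the problem is P-complete even on combs.

Two questions remain open:

- The bounds of Theorem 2 locate the threshold for quasi-polynomial size, but they do not match. We do not know whether some trees require closed forms of size $2^{\Omega(k)}$.
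- The trees of Proposition 2 use large degrees and many different link costs. It would be interesting to find the exact exponent when either is bounded, and to extend Theorem 1 to the other single-port models of [1].
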